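\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{prf}[1][Proof]{\noindent\textbf{\emph{#1.}}}{\qed\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal exponents and weights for minimum $L^q$-distance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of the exponent and of the weight function in minimum $L^q$-distance estimation, both for the Stein-type estimators of Betsch, Ebner and Klar and for the classical estimators based on the distribution function. For a single parameter, the exponent $q=2$ is optimal: every other exponent is asymptotically inadmissible, and the least variance over all exponents and weights is given by an explicit projection problem. For several parameters this is false. For every $q\neq2$ we construct smooth exponential families in which a minimum $L^q$-distance estimator nearly attains the Cram\'er-Rao bound, while the minimum $L^2$-distance estimator is worse by an arbitrarily large factor, whatever its weight function. Unless $q$ is an even integer, twelve parameters suffice, and in linear regression with correlated Gaussian errors an unbounded gain already occurs with two coefficients. Averages of finitely many $L^2$-estimators restore the superiority of $q=2$ for any number of parameters. We calculate the optimal efficiency for the exponential, the Rayleigh, and the Burr Type XII distribution.
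\end{abstract}

\section{Introduction}

The minimum distance method of \cite{Wo57} is among the oldest general recipes for estimating a parameter. One picks a function of the sample and the parameter which should be close to zero at the true value, and one makes its norm as small as possible. The classical choice is the difference between the empirical and the theoretical distribution function. For models with an intractable normalization constant, \cite{BEK21} use a Stein-type identity of \cite{BE21} instead. In both cases the user has to select a norm, usually an $L^q$-norm with a weight function, and the quality of the estimator can depend strongly on this selection. \cite{BEK21} prove consistency results for all $1\le q<\infty$. They leave open what the limit distribution is, whether anything is gained from an exponent $q\neq 2$, and whether there can be a general theory for the choice of the weight. We answer these questions for their estimators and, with the same arguments, for the classical ones.

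The limit theory of minimum distance estimators goes back to \cite{Bo77} and \cite{Po80}, and the evidence collected since then favors $q=2$. Other norms typically lead to non-normal limits, and \cite{DL88} found pathologies of non-Hilbertian distances. For the distribution function, efficient weights are known in one-parameter problems [see \cite{Bs81} and \cite{PW81}], although these weights are non-negative only if the score is monotone. For finitely many moment conditions, \cite{JH02} showed that no $L^q$-criterion improves on the optimal quadratic one. That result allows a full weight \emph{matrix}, which for a continuum of conditions amounts to inverting a covariance operator [\cite{CF00}]. A weight \emph{function} corresponds to a diagonal matrix, a restriction which is often preferred in small samples [cf. \cite{AS96}]. To our knowledge, it has not been decided whether $q=2$ remains optimal under this restriction. Within Stein's method, efficiency has recently been improved by changing the test functions [\cite{EF23}, \cite{KW26}, \cite{NY26}], which leads outside the class considered here.

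The answer turns out to depend on the number of parameters. For one parameter, the absolute error of every $L^q$-estimator is asymptotically stochastically at least as large as that of the optimally weighted $L^2$-estimator (Theorem \ref{thm:one}). For several parameters, the exponent can make the difference between almost full efficiency and an arbitrarily large loss, and it is $q=2$ that loses (Theorems \ref{thm:two} and \ref{thm:main}). In particular, least absolute deviations can be far more accurate than every weighted least squares fit, even under Gaussian errors. Nevertheless, a suitable \emph{average} of $L^2$-estimators is always better than the $L^q$-estimator (Theorem \ref{thm:avg}). With one parameter such an average is asymptotically again an $L^2$-estimator. With several parameters it need not be.

Section \ref{sec:est} fixes the setting, and Section \ref{sec:lim} gives the limit distribution. We treat averages in Section \ref{sec:avg} and a single parameter in Section \ref{sec:one}, followed by examples in Sections \ref{sec:exp} and \ref{sec:burr}. Section \ref{sec:many} contains the main results on several parameters.

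\section{The estimators}\label{sec:est}

Let $\{p_\vt \,|\, \vt\in\Theta\}$, $\Theta\subset\R^d$, be positive, continuously differentiable densities on $(0,\infty)$, with distribution functions $P_\vt$, and put $s_\vt=p_\vt'/p_\vt$. Let $X,X_1,X_2,\dots$ be independent with density $p=p_{\vt_0}$, and write $s=s_{\vt_0}$ and $P=P_{\vt_0}$. With $\widehat F_n$ the empirical distribution function, we consider
\[
\eta_n(t,\vt)=-\frac1n\sum_{j=1}^n s_\vt(X_j)\min\{X_j,t\}-\widehat F_n(t)
\qquad\text{or}\qquad
\eta_n(t,\vt)=\widehat F_n(t)-P_\vt(t).
\]
We call these the \emph{Stein case} and the \emph{classical case}. The former is free of the normalization constant. All statements refer to both cases unless we say otherwise.

A \emph{weight} is a positive, integrable function $w$ on $(0,\infty)$. For $1\le q<\infty$ we write $\|f\|=(\int|f|^qw\dd t)^{1/q}$, and $|\cdot|$ is the Euclidean norm. The minimum $L^q$-distance estimator $\widehat\vt_{n,q,w}$ is any measurable map with
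\[
\|\eta_n(\cdot,\widehat\vt_{n,q,w})\|\le\inf_{\vt\in\Theta}\|\eta_n(\cdot,\vt)\|+o_\PP(n^{-1/2}).
\]
For its existence and consistency we refer to Sections 3 and 4 of \cite{BEK21}. We assume that the estimators are consistent, and that the following conditions hold.
\begin{itemize}
\item[\bf(R1)] The point $\vt_0$ is interior to $\Theta$. In the Stein case, $\E[X^2s(X)^2]<\infty$.
\item[\bf(R2)] In the Stein case, $\vt\mapsto s_\vt(x)$ is continuous, and differentiable at $\vt_0$ with gradient $\dot s(x)$. Near $\vt_0$ we have $|s_\vt(x)-s(x)|\le L(x)|\vt-\vt_0|$ with $\E[XL(X)]<\infty$, and we put $D(t)=-\E[\dot s(X)\min\{X,t\}]$. In the classical case, there is a function $D$ with $\sup_t|P_\vt(t)-P(t)+D(t)^\top(\vt-\vt_0)|=o(|\vt-\vt_0|)$.
\item[\bf(R3)] The components of $D:(0,\infty)\to\R^d$ are linearly independent.
\end{itemize}
In both cases $D$ is bounded and continuous. Moreover, $\eta_n(t,\vt_0)=n^{-1}\sum_j\xi_t(X_j)$, where
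\[
\xi_t(x)=-s(x)\min\{x,t\}-\one\{x\le t\}\qquad\text{or}\qquad \xi_t(x)=\one\{x\le t\}-P(t),
\]
respectively. Let $G$ be the centered Gaussian process with $\E[G(t)G(u)]=\E[\xi_t(X)\xi_u(X)]$, and let $\mathcal H$ be the closed linear span of its values in $L^2(\PP)$. Throughout, $\psi(x)=|x|^{q-1}\sign(x)$, with $\psi(0)=0$.

\begin{lemma}\label{lem:G}
The process $G$ has a version with bounded, continuous paths, and $G_n=\sqrt n\,\eta_n(\cdot,\vt_0)$ converges to $G$ in distribution with respect to the supremum norm. For each $g\in C_c^\infty(0,\infty)$ there is a bounded, continuously differentiable function $\varphi_g$ with $\E\varphi_g(X)=0$, and there is some $U_g\in\mathcal H$, such that
\begin{equation}\label{eq:CM}
g(t)=\E[\varphi_g(X)\xi_t(X)]=\E[U_gG(t)],\qquad t>0.
\end{equation}
\end{lemma}

\begin{prf}
In the classical case use Donsker's theorem and $\varphi_g=g'/p$. In the Stein case, $(xp(x))'$ is integrable by (R1). Hence $xp(x)$ has limits at $0$ and $\infty$, and these vanish because $p$ is integrable. Since $p\,\xi_t=-(p\min\{\cdot,t\})'$, integration by parts gives
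\begin{equation}\label{eq:ibp}
\E[\varphi(X)\xi_t(X)]=\E[\varphi'(X)\min\{X,t\}]
\end{equation}
for bounded $\varphi\in C^1$ whenever the right-hand side exists. In particular, $\E\xi_t(X)=0$, and we may take $\varphi_g'=-g''/p$. The functions $s(x)\min\{x,t\}$ are products of the square-integrable function $xs(x)$ with the monotone family $\min\{1,t/x\}$. They thus form a VC-subgraph class with square-integrable envelope, and $\{\xi_t\}$ is a Donsker class [Sections 2.5, 2.6 and 2.10 of \cite{VW96}]. The limit has continuous paths since $t\mapsto\xi_t$ is continuous in $L^2(P)$. In both cases, $U_g$ is the image, under the isometry $\xi_t\mapsto G(t)$, of the projection of $\varphi_g$ onto the closed span of the $\xi_t$.
\end{prf}

By Fernique's theorem, $\|G\|_\infty=\sup_t|G(t)|$ has finite moments of all orders.

\section{The limit distribution}\label{sec:lim}

Let $\mathcal M_{q,w}$ be the set of minimizers of $\R^d\ni h\mapsto\|G+D^\top h\|$. By (R3) we have $\|D^\top h\|\ge c|h|$ for some $c>0$. Hence $\mathcal M_{q,w}$ is non-empty and compact, and its elements satisfy $|h|\le2\|G\|/c$. If it almost surely consists of a single point, we denote this point by $H_{q,w}$. The following theorem is obtained with the argument of \cite{Po80}.

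\begin{theorem}[Limit distribution]\label{thm:lim}
The sequence $h_n=\sqrt n(\widehat\vt_{n,q,w}-\vt_0)$ is tight, and every limit point $(G,H)$ of $(G_n,h_n)$ in distribution satisfies $H\in\mathcal M_{q,w}$ almost surely. If the minimizer is almost surely unique, then $(G_n,h_n)$ converges in distribution to $(G,H_{q,w})$.
\end{theorem}

\begin{prf}
For any $\delta_n\to0$,
\begin{equation}\label{eq:lin}
\sup_{0<|\vt-\vt_0|\le\delta_n}\frac{\|\eta_n(\cdot,\vt)-\eta_n(\cdot,\vt_0)-D^\top(\vt-\vt_0)\|}{|\vt-\vt_0|}=o_\PP(1).
\end{equation}
In the classical case this follows at once from (R2). In the Stein case, the left-hand side is at most $\|\,|D_n-D|\,\|+\|1\|\,n^{-1}\sum_jX_jR_n(X_j)$. Here $D_n$ is the empirical version of $D$, and $R_n(x)$ is the supremum of $|s_\vt(x)-s(x)-\dot s(x)^\top(\vt-\vt_0)|/|\vt-\vt_0|$ over the same range. The first term tends to zero by the law of large numbers in $L^q$. The mean of the second tends to zero since $2L\ge R_n\to0$.

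Consistency, \eqref{eq:lin}, and comparison with $\vt_0$ give $(c-o_\PP(1))|h_n|\le2\|G_n\|+o_\PP(1)$, which proves tightness. Comparison with $\vt_0+h/\sqrt n$ now gives $\|G_n+D^\top h_n\|\le\|G_n+D^\top h\|+o_\PP(1)$ for each fixed $h$. The claim follows on passing to the limit for all $h\in\mathbb Q^d$.
\end{prf}

The minimizer is unique for $q>1$ by strict convexity. It is also unique if $q=d=1$ and $D$ has no zeros, for it is then the median of the continuous function $-G/D$ under the measure $|D|w\dd t$. Whenever we write $H_{1,w}$, uniqueness is part of the hypothesis. For $q=2$ the limit is normal,
\begin{equation}\label{eq:wls}
H_{2,w}=-\Big(\int DD^\top w\dd t\Big)^{-1}\int D\,G\,w\dd t\ \in\mathcal H^d .
\end{equation}
We call $\mathcal R(q,w)=\E\max\{|h|^2\,|\,h\in\mathcal M_{q,w}\}$ the \emph{asymptotic risk}. It equals the second moment of the limit law if the minimizer is unique, and otherwise it bounds the second moment of every limit point.

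\section{Averages of $L^2$-estimators}\label{sec:avg}

For weights $W_1,\dots,W_J$ and a probability vector $\pi$, the average $\sum_j\pi_j\widehat\vt_{n,2,W_j}$ has the normal limit $\sum_j\pi_jH_{2,W_j}$. Let $\mathcal A\subset\mathcal H^d$ be the set of all these limits. We compare them with $H_{q,w}$ through a projection in the spirit of \cite{Ha68}.

\begin{theorem}\label{thm:avg}
Let $Y$ be the orthogonal projection of $H=H_{q,w}$ onto $\mathcal H^d$. Then $Y$ lies in the closure of $\mathcal A$, and $\Cov(H)=\Cov(Y)+\Cov(H-Y)$. If $q\neq2$, then $\E|H-Y|^2>0$. Consequently, some average of finitely many minimum $L^2$-distance estimators has a strictly smaller asymptotic risk than $\widehat\vt_{n,q,w}$.
\end{theorem}

\begin{prf}
We have $\E H=0$ by symmetry, so the covariance identity is a consequence of orthogonality. For $0<\delta\le1$ put $\rho(x)=(x^2+\delta)^{q/2}$, so that
\[
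\rho''(x)=q(x^2+\delta)^{q/2-2}\big((q-1)x^2+\delta\big)>0 .
\]
For bounded $f$, let $h_\delta(f)$ minimize $\int\rho(f+D^\top h)w\dd t$. Comparison with $h=0$ gives $|h_\delta(f)|\le C(1+\|f\|_\infty)$, uniformly in $\delta$. As $H$ is unique, $h_\delta(G)\to H$ almost surely and in $L^2$ for $\delta\to0$. By the implicit function theorem, the derivative of $h_\delta$ in a bounded direction $g$ is
\[
\partial_gh_\delta(f)=-\Big(\int DD^\top W_f\dd t\Big)^{-1}\int D\,g\,W_f\dd t,\qquad W_f=\rho''\big(f+D^\top h_\delta(f)\big)\,w .
\]
Here $W_f$ is a weight, and for fixed $\delta$ the derivative grows at most polynomially in $\|f\|_\infty$.

Let $U\in\mathcal H^d$ and $g_i(t)=\E[U_iG(t)]$. For every deterministic $f$, formula \eqref{eq:wls} shows that $\sum_i\partial_{g_i}h_{\delta,i}(f)=\E[U^\top H_{2,W_f}]$. If $U_i\ne0$, the process $G-U_ig_i/\E U_i^2$ is independent of $U_i$. Conditioning on it and integrating by parts with respect to the normal law of $U_i$, we obtain
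\[
\E[U^\top h_\delta(G)]=\E\Big[\sum_{i=1}^d\partial_{g_i}h_{\delta,i}(G)\Big]\le\sup_W\E[U^\top H_{2,W}].
\]
Letting $\delta\to0$ yields $\E[U^\top Y]\le\sup_W\E[U^\top H_{2,W}]$ for all $U\in\mathcal H^d$. By the separation theorem, $Y$ lies in the closure of the convex set $\mathcal A$.

Now suppose that $H=Y$ almost surely. The reason for the contradiction is that metric projections in $L^q$ are rarely linear [cf. \cite{An66}], and we give a direct argument. The process $G+D^\top Y$ is a centered Gaussian element of $L^q(w\dd t)$, so its support $\mathcal S$ is a closed linear subspace. For every $f\in\mathcal S$, the point $h=0$ minimizes $\|f+D^\top h\|$, because this is a closed condition on $f$ which holds almost surely. The closed subspace $\mathcal S+\{D^\top h\,|\,h\in\R^d\}$ contains $G$ almost surely. By \eqref{eq:CM} it contains $C_c^\infty(0,\infty)$, so it is all of $L^q$. It follows that every $f$ for which $h=0$ is the \emph{only} minimizer belongs to $\mathcal S$.

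Let $D_1$ be the first component of $D$. By Lyapunov's convexity theorem, there is a partition of $(0,\infty)$ into sets $A_1,A_2,A_3$ over which both $\psi(D_1)Dw$ and $DD^\top w$ have equal integrals. Put $f_i=D_1\one_{A_i}$. For $f=f_1-f_2$ we have $\int\psi(f)Dw\dd t=0$, and convexity gives
\[
\|f+D^\top h\|^q\ge\|f\|^q+\int_{A_3}|D^\top h|^qw\dd t>\|f\|^q,\qquad h\neq0 .
\]
Thus $f_1-f_2\in\mathcal S$. Likewise $f_1-f_3\in\mathcal S$, and hence $2f_1-f_2-f_3\in\mathcal S$. But the derivative of $a\mapsto\|2f_1-f_2-f_3+aD_1\|^q$ at $a=0$ equals $q(2^{q-1}-2)\|D_1\|^q/3$, which vanishes only for $q=2$.
\end{prf}

\section{The case $d=1$}\label{sec:one}

If $D(t)\neq0$, the single equation $\eta_n(t,\vt)=0$ has the influence function $\iota_t=-\xi_t/D(t)$. Let $\mathcal K$ be the closed convex hull of these functions in $L^2(P)$, and put
\begin{equation}\label{eq:sigma}
\sigma_*^2=\min\big\{\E\,\iota(X)^2\ \big|\ \iota\in\mathcal K\big\}.
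\end{equation}

\begin{theorem}[Optimality of $q=2$]\label{thm:one}
Let $d=1$, and let $N$ be standard normal.
\begin{itemize}
\item[(i)] For all $q$, $w$ and $x\ge0$, we have $\PP(|H_{q,w}|\le x)\le\PP(\sigma_*|N|\le x)$.
\item[(ii)] The bound is sharp for $q=2$, that is, $\inf_W\mathcal R(2,W)=\sigma_*^2$.
\item[(iii)] For all $q\neq2$ and all $w$, there is a weight $W$ with $\E H_{2,W}^2<\E H_{q,w}^2$.
\end{itemize}
\end{theorem}

\begin{prf}
For (i) we may assume $\sigma_*>0$. Let $Y_*\in\mathcal H$ correspond to the minimizer in \eqref{eq:sigma}, and put $g(t)=-\E[Y_*G(t)]/\sigma_*^2$. Then $G'=G+Y_*g$ is independent of $Y_*$. Since the minimizer has inner product at least $\sigma_*^2$ with each element of $\mathcal K$, we have $g/D\ge1$ on $\{D\neq0\}$. Fix a path of $G'$, and let $m(y)$ be the smallest minimizer of
\[
h\mapsto\int_{\{D\neq0\}}|h-f_y|^q\,|D|^qw\dd t,\qquad f_y=\frac{yg-G'}{D},
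\]
so that $H_{q,w}=m(Y_*)$. The right derivative of this function does not increase when $f_y$ increases pointwise, and adding a constant to $f_y$ shifts the minimizers by that constant. As $f_{y'}\ge f_y+(y'-y)$ for $y'>y$, we get $m(y')-m(y)\ge y'-y$. Hence $\{y\,|\,|m(y)|\le x\}$ is contained in an interval of length $2x$. Among such intervals, the centered one has the largest probability under the law of $Y_*$. This proves (i).

In (ii), the inequality `$\ge$' follows from (i). For the converse, take a finite convex combination $\sum_i\pi_i\iota_{t_i}$ and the weights
\begin{equation}\label{eq:weights}
W_k(t)=\sum_i\frac{\pi_i\,k}{D(t_i)^2}\,\one\{t_i<t<t_i+1/k\}+\frac{e^{-t}}{k}.
\end{equation}
By \eqref{eq:wls}, $H_{2,W_k}\to-\sum_i\pi_iG(t_i)/D(t_i)$ in $L^2$, which proves (ii). Finally, (iii) follows from Theorem \ref{thm:avg}, since for $d=1$ we have $\sum_j\pi_jH_{2,W_j}=H_{2,W}$ with $W=\sum_j\pi_jW_j/\int D^2W_j\dd t$.
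\end{prf}

Thus nearly optimal weights are found by minimizing a quadratic form over probability vectors $\pi$ and inserting the result into \eqref{eq:weights}. A projection onto a convex set plays a similar role for convex M-estimators in \cite{FKXS24}. Next, we determine when $\sigma_*^2$ is the Cram\'er-Rao bound. The function $v$ below is the optimal test function of \cite{EF23}.

\begin{corollary}\label{cor:eff}
Consider the Stein case with $d=1$ and $D>0$. Assume that the score $\dot\ell=\partial_\vt\log p_\vt|_{\vt_0}$ has mean zero and variance $I\in(0,\infty)$, and that $D(t)=-\E[\dot\ell(X)\xi_t(X)]$, as is the case if the Stein identity may be differentiated under the integral. Put $v(x)=p(x)^{-1}\int_0^x\dot\ell\,p\dd y$. Then $\sigma_*^2\ge1/I$, and equality requires $v$ to be non-decreasing and concave. Conversely, if $v$ is non-decreasing and concave with $v(0+)=0$ and $\E\,v'(X)^2<\infty$, then $\sigma_*^2=1/I$.
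\end{corollary}

\begin{prf}
Each $\iota\in\mathcal K$ satisfies $\E[\iota(X)\dot\ell(X)]=1$. Hence $\sigma_*^2\ge1/I$, with equality if, and only if, $\dot\ell/I\in\mathcal K$. For fixed $x$, the functional $\iota\mapsto p(x)^{-1}\int_0^x\iota\,p\dd y$ is continuous on $L^2(P)$ and maps $\iota_t$ to $\min\{x,t\}/D(t)$. This gives the necessity. For the converse, choose finite sums $v_k=\sum_ic_i\min\{\cdot,t_i\}$, $c_i\ge0$, with $v_k'\uparrow v'$ almost everywhere. Since $v'$ and $sv=\dot\ell-v'$ are square-integrable, $\sum_ic_iD(t_i)\iota_{t_i}=v_k'+sv_k\to\dot\ell$ in $L^2(P)$. Taking inner products with $\dot\ell$ shows that $\sum_ic_iD(t_i)\to I$, so $\dot\ell/I\in\mathcal K$.
\end{prf}

In the following examples we consider the Stein case and the weights $w_a(t)=e^{-at}$ of \cite{BEK21}. If $D(\infty)=-\E[X\dot s(X)]\neq0$, then $\iota_t$ converges in $L^2(P)$, as $t\to\infty$, to
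\[
\iota_\infty(x)=\frac{1+xs(x)}{D(\infty)}\in\mathcal K .
\]
Moreover, \eqref{eq:wls} shows that $\mathcal R(2,w_a)\to\E\,\iota_\infty(X)^2$ as $a\to0$.

\section{Example: The exponential and the Rayleigh distribution}\label{sec:exp}

For the exponential distribution $1+xs(x)=1-\vt_0x$, and for the Rayleigh distribution $1+xs(x)=2-x^2/\vt_0^2$. Both are multiples of the score. Hence $\sigma_*^2=1/I$, and the optimal choice is $q=2$ with $a\to0$.

In the exponential case, put $u=1-e^{-\vt_0t}$. Then $D=u/\vt_0$, and $G$ is a standard Brownian motion in $u$. With $b=a/\vt_0$, formula \eqref{eq:wls} gives
\[
\mathcal R(2,w_a)=\vt_0^2\,\frac{\int_0^1\big(\int_y^1u(1-u)^{b-1}\dd u\big)^2\dd y}{\big(\int_0^1u^2(1-u)^{b-1}\dd u\big)^2}=\vt_0^2\,\frac{(b+2)^2(5b+3)}{4(2b+1)(2b+3)} .
\]
For $\vt_0=0.5$, $a=3$ and $n=200$ this predicts a mean squared error of $0.0034$, which is the simulated value in Table 2 of the arXiv version of \cite{BEK21}.

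\section{Example: The Burr Type XII distribution}\label{sec:burr}

Let $p_k(x)=ckx^{c-1}(1+x^c)^{-k-1}$ with known $c$, and put $u(x)=1/(1+x^c)$. Then $u(X)$ has the Beta$(k,1)$ distribution, $\dot s(x)=-cx^{c-1}u(x)$, and
\[
\iota_\infty=(k+1)\big((k+1)u-k\big),\qquad\E\,\iota_\infty(X)^2=\frac{k(k+1)^2}{k+2}.
\]
Let $\widetilde\E$ denote the expectation under the density proportional to $(1-u)p$. By \eqref{eq:ibp} and Chebyshev's inequality for two decreasing functions,
\[
\E[\iota_\infty(X)\iota_t(X)]=(k+1)^2\,\frac{\widetilde\E[u(X)\min\{1,t/X\}]}{\widetilde\E[\min\{1,t/X\}]}\ge(k+1)^2\,\widetilde\E\,u(X)=\E\,\iota_\infty(X)^2 .
\]
Therefore $\iota_\infty$ is the minimizer in \eqref{eq:sigma}. As $I=k^{-2}$, the supremum of the asymptotic efficiency over all exponents and all weights is exactly $1-(k+1)^{-2}$. It is again approached for $q=2$ and $a\to0$.

\section{The case $d\ge2$}\label{sec:many}

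We first isolate the phenomenon in a linear model $Y_i=e_i^\top\vt+N_i$, $i=1,\dots,m$, with a centered Gaussian error vector. This is the limit problem of Section \ref{sec:lim} on a finite index set. For a single coefficient, the proof of Theorem \ref{thm:one} (i) and (ii) applies without change, so weighted least squares is optimal. For two coefficients, it is not even optimal up to a constant.

\begin{theorem}\label{thm:two}
Let $q\in[1,\infty)$ not be an even integer, and let $\eps>0$. There are a linear model with two coefficients and centered Gaussian errors, and some $r>0$, with the following properties. With probability at least $1-\eps$, all minimizers of $h\mapsto\sum_i|Y_i-e_i^\top h|^q$ are within distance $r$ of $\vt$. For any positive weights $W_i$, the minimizer of $h\mapsto\sum_iW_i(Y_i-e_i^\top h)^2$ is within distance $r$ of $\vt$ with probability at most $\eps$.
\end{theorem}

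Our main result concerns the estimators of Section \ref{sec:est} themselves.

\begin{theorem}[Failure of $q=2$]\label{thm:main}
Let $q\in[1,\infty)$, $q\neq2$, and let $\eps>0$. In the Stein case as well as in the classical case, there is an exponential family
\begin{equation}\label{eq:model}
p_\vt(x)=C(\vt)^{-1}\exp\big(-x+\vt^\top V(x)\big),\qquad x>0,\quad\vt\in\R^d,\ |\vt|\le1,
\end{equation}
with smooth, bounded $V$, and there is a weight $w$, such that at $\vt_0=0$
\[
\mathcal R(q,w)\le(1+\eps)\tr(I^{-1})\qquad\text{and}\qquad\inf_W\mathcal R(2,W)\ge\frac1\eps\,\mathcal R(q,w).
\]
Here $I$ is the Fisher information matrix, and the infimum is over all weights. If $q$ is not an even integer, one can take $d=12$, regardless of $\eps$.
\end{theorem}

We need some terminology. A \emph{block} with $n$ inputs and $k$ parameters is a finite family of rows $(x_i,e_i,\lambda_i)\in\R^n\times\R^k\times(0,\infty)$ such that the $e_i$ span $\R^k$. Its \emph{fits} at $z\in\R^n$ are the minimizers of
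\[
h\mapsto\Phi(z,h)=\sum_i\lambda_i|x_i^\top z-e_i^\top h|^q .
\]
Fits are homogeneous in $z$, they satisfy $|h|\le C|z|$, and a limit of fits is a fit at the limiting input. The corresponding least squares solution with weights $W_i>0$ is $T_Wz$, where
\[
T_W=M_W^{-1}\sum_iW_ie_ix_i^\top,\qquad M_W=\sum_iW_ie_ie_i^\top .
\]
All our lower bounds come from one observation. If $n=k$ and $\gamma>0$, then
\begin{equation}\label{eq:trace}
e_i^\top x_i\ge\gamma|e_i|^2\ \text{ for all } i\qquad\text{implies}\qquad\|T_W\|_{\mathrm{op}}\ge\gamma\ \text{ for all } W,
\end{equation}
because $\|T_W\|_{\mathrm{op}}\tr M_W\ge\tr(M_WT_W)=\sum_iW_ie_i^\top x_i\ge\gamma\tr M_W$. For the $L^q$-fit, the hypothesis in \eqref{eq:trace} merely makes the divergence of the vector field $z\mapsto\sum_i\lambda_i\psi(x_i^\top z)e_i$ positive. A nonlinear field with positive divergence can be small on most of the plane, as in the theorem of \cite{Al91}, and the proofs exploit this.

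We write $x^\perp$ for the rotation of $x\in\R^2$ by $\pi/2$, and $\int\cdot\dd x$ for a rotation invariant integral over the unit circle. We use the classical formula [3.631.9 in \cite{GR07}]
\begin{equation}\label{eq:fourier}
\int_0^{\pi/2}(\cos\alpha)^a\cos(j\alpha)\dd\alpha=\frac{2^{-a-1}\,\pi\,\Gamma(a+1)}{\Gamma\big(1+\frac{a+j}2\big)\,\Gamma\big(1+\frac{a-j}2\big)},\qquad a\ge0,\ j=0,1,\dots
\end{equation}
The right-hand side vanishes only if $j-a$ is a positive even integer. This is the source of the well-known special role of even exponents [see \cite{Ko05}].

\medskip
\begin{prf}[Proof of Theorem \ref{thm:two}]
We construct a block with two inputs and two parameters, and take the errors $N_i=x_i^\top Z$ with $Z$ standard normal in $\R^2$. The factors $\lambda_i$ can be absorbed by rescaling the rows, and we may assume $\vt=0$.

Normalize $\mathrm dx$ so that $\int|x^\top y|^q\dd x=|y|^q$. Let $\kappa$ be a $\pi$-periodic trigonometric polynomial, to be chosen below. By \eqref{eq:fourier} with $a=q$, there is a trigonometric polynomial $u$ on the circle with
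\[
K(y):=\int|x^\top y|^qu(x)\dd x=|y|^q\kappa(\arg y).
\]
For small $\delta>0$, attach to each unit vector $x$ the three rows
\[
\big(x,\ \delta x+x^\perp,\ 1+\delta u(x)\big),\qquad\big(x,\ \delta x-x^\perp,\ 1-\delta u(x)\big),\qquad\big(x,\ x/\delta,\ \delta^2\big).
\]
Integration over $x$ gives the criterion
\[
\Phi_\delta(z,h)=\sum_\pm\big(|y_\pm|^q\pm\delta K(y_\pm)\big)+\delta^2|z-h/\delta|^q,\qquad y_\pm=z-\delta h\pm h^\perp .
\]
Let $|z|=1$ and $h=\delta(b_1z+b_2z^\perp)$. By Taylor's formula, $\delta^{-2}(\Phi_\delta(z,h)-2)$ converges as $\delta\to0$, uniformly in $z$ and in bounded $b$, to
\[
L_z(b)=qb_1^2+q(q-1)b_2^2+\big((1-b_1)^2+b_2^2\big)^{q/2}+2(\kappa'-q)b_1-2q\kappa\,b_2,
\]
where $\kappa$ and $\kappa'$ are evaluated at $\arg z$. If $(\kappa,\kappa')=(0,3q/2)$, this convex function has a vanishing gradient and a positive definite Hessian at $b=0$. Hence there is some $c>0$ such that
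\begin{equation}\label{eq:margin}
\min_{|b|=\eps/2}L_z(b)\ge L_z(0)+c
\end{equation}
whenever $(\kappa,\kappa')$ is sufficiently close to $(0,3q/2)$.

Take a smooth $\pi$-periodic sawtooth function with very small teeth, whose slope is $3q/2$ on a fraction of at least $1-\eps$ of all angles, and let $\kappa$ approximate it in $C^1$. Then \eqref{eq:margin} holds for these angles. Now fix $\delta$ small, and replace the integral over $x$ by a sufficiently fine Riemann sum. For the same angles, the criterion of the resulting block is larger on the circle $|h|=\delta\eps/2$ than at $h=0$. By convexity and homogeneity, all fits at $Z$ therefore satisfy $|h|\le\delta\eps|Z|/2$ with probability at least $1-\eps$. Put $r=\delta\sqrt\eps/2$. Since $\PP(|Z|^2>1/\eps)\le2\eps$, all fits satisfy $|h|\le r$ with probability at least $1-3\eps$.

On the other hand, every row satisfies the hypothesis of \eqref{eq:trace} with $\gamma=\delta/2$. For any $W$, some one-dimensional projection of $T_WZ$ thus has standard deviation at least $\delta/2$, and $\PP(|T_WZ|\le r)\le\sqrt\eps$. As $\eps$ was arbitrary, the theorem follows.
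\end{prf}

For Theorem \ref{thm:main} we need second moments, and a design in which only four rows carry noise. The next lemma provides this. Its proof is given in Appendix \ref{app}.

\begin{lemma}\label{lem:finite}
Let $q\neq2$ and $\delta>0$, and let $Z$ be a centered, non-degenerate Gaussian vector in $\R^2$. There are vectors $r_1,\dots,r_m$ spanning some $\R^k$, numbers $\lambda_i>0$, and a matrix $B\in\R^{l\times k}$ with the following properties.
\begin{itemize}
\item[(a)] For $y=(Z_1,Z_1,Z_2,Z_2,0,\dots,0)$ we have $\E\max|Bh|^2<\delta$, where the maximum is over the minimizers of $\sum_i\lambda_i|y_i-r_i^\top h|^q$.
\item[(b)] Let $W_1,\dots,W_m>0$ and $a_1,\dots,a_4\ge1$. Let $h^{(1)}$ and $h^{(2)}$ minimize $\sum_iW_i(y_i-r_i^\top h)^2$ for $y=(a_1,a_2,0,0,0,\dots,0)$ and $y=(0,0,a_3,a_4,0,\dots,0)$, respectively. Then $|Bh^{(1)}|^2+|Bh^{(2)}|^2\ge1/4$.
\end{itemize}
If $q$ is not an even integer, one can take $k=8$ and $l=4$.
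\end{lemma}

\begin{remark}[Stability]\label{rem:stab}
Suppose that random continuous criteria converge locally uniformly in $h$, almost surely, and that all their minimizers are bounded by one square-integrable random variable. Accumulation points of minimizers then minimize the limit. By the reverse Fatou lemma, a strict bound as in (a) for the limit criterion also holds for all sufficiently late members of the sequence.
\end{remark}

\begin{prf}[Proof of Theorem \ref{thm:main}]
Since $p(x)=e^{-x}$, the process $G$ does not depend on $V$. For $j=1,2$, fix $g_j\in C_c^\infty(2j-1,2j+1)$ with $g_j=1$ near $2j$. By \eqref{eq:CM}, the vector $Z=(G(2),G(4))$ is non-degenerate. Let $\tau>0$ be small, and apply Lemma \ref{lem:finite} with $\delta=\tau^4$.

\emph{The model.} We represent row $i$ by a point $t_i$ and a function $b_i\in C_c^\infty(0,\infty)$, with pairwise disjoint supports. For $i=1,2$ we require $0\le b_i\le1=b_i(t_i)$ and a support in $\{g_1=1\}$, and for $i=3,4$ the same with $g_2$. For $i>4$ the support lies in $(5,\infty)$. Take $t_1,t_2$ close to $2$, take $t_3,t_4$ close to $4$, and take $b_i(t_i)$ large for $i>4$. By Remark \ref{rem:stab}, property (a) then also holds for $y_i=G(t_i)/b_i(t_i)$.

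To control the Cram\'er-Rao bound, we add $l$ parameters $\chi=(\chi_1,\dots,\chi_l)$, each with a row of its own. Choose $f\in C_c^\infty(0,\infty)$ with $f(1)=1$ and $\int f'^2\dd x<(1+\tau)^2$, for instance a smoothed tent that descends slowly, and put $b=f(\cdot/t)$. In the classical case $\varphi_b(x)=b'(x)e^x$. In the Stein case $\varphi_b(x)=-b'(x)e^x+\int_0^xb'(y)e^y\dd y+\text{const}$, and the last two terms remain bounded as $t\to0$. In both cases, therefore,
\[
\E\varphi_b(X)^2\sim t^{-1}\int f'^2\dd x\qquad\text{and}\qquad\E G(t)^2\sim t,\qquad t\to0 .
\]
Using $l$ widely separated small values of $t$ and multiplying by constants, we obtain points $t_i$ and functions $b_i$, $m<i\le m+l$, with disjoint supports in $(0,1)$, such that $b_i(t_i)>0$ and
\begin{equation}\label{eq:chi}
\E\varphi_{b_i}(X)^2=\frac l{\tau^2},\qquad\frac{\E G(t_i)^2}{b_i(t_i)^2}\le\frac{(1+\tau)^2\tau^2}{l}.
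\end{equation}
Let $d=k+l$. For a small $\tau'>0$, use the linear coordinates $(h,\chi)$ on $\R^d$ given by $\vt=(Bh+\chi,\ \tau'h)$, and define $V$ through
\[
\vt^\top V=\sum_{i\le m}(r_i^\top h)\,\varphi_{b_i}+\sum_{j\le l}\chi_j\,\varphi_{b_{m+j}} .
\]
The function $V$ is smooth, and it is constant near $0$ and near $\infty$. In the model \eqref{eq:model} we have $D(t)=-\E[V(X)\xi_t(X)]$, in the Stein case by \eqref{eq:ibp}. Hence \eqref{eq:CM} gives
\begin{equation}\label{eq:D}
-D^\top\vt=\sum_{i\le m}(r_i^\top h)\,b_i+\sum_{j\le l}\chi_j\,b_{m+j},
\end{equation}
and (R1) -- (R3) hold. All estimators are consistent, as the parameter set is compact and the criterion converges uniformly to $\|D^\top\vt\|$ or $\|P_0-P_\vt\|$, a continuous function whose only zero is $\vt=0$. Varying one of the first $l$ coordinates of $\vt$ alone means varying one $\chi_j$ alone. Thus \eqref{eq:chi} yields
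\[
\tr(I^{-1})\ge\sum_{j\le l}\frac1{I_{jj}}=\tau^2 .
\]

\emph{The $L^q$-estimator.} Put $\lambda_i=1$ for $i>m$. In place of $w\dd t$, first consider the discrete measure with mass $\lambda_ib_i(t_i)^{-q}$ at $t_i$. By \eqref{eq:D}, the limit criterion is
\[
\sum_{i\le m}\lambda_i\Big|\frac{G(t_i)}{b_i(t_i)}-r_i^\top h\Big|^q+\sum_{j\le l}\Big|\frac{G(t_{m+j})}{b_{m+j}(t_{m+j})}-\chi_j\Big|^q .
\]
By (a), \eqref{eq:chi}, and Minkowski's inequality, its minimizers satisfy
\[
\big(\E\max|\vt|^2\big)^{1/2}<\tau^2+(1+\tau)\tau,
\]
provided that $\tau'$ is small enough. Now spread each point mass uniformly over a short interval, and add a small multiple of $e^{-t}$, as in \eqref{eq:weights}. The criteria converge locally uniformly, and their minimizers are bounded by a fixed multiple of $\|G\|_\infty$. By Remark \ref{rem:stab}, there is a weight $w$ with
\[
\mathcal R(q,w)\le(1+2\tau)^2\tau^2\le(1+2\tau)^2\tr(I^{-1}).
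\]

\emph{The $L^2$-estimators.} Let $W$ be any weight. By \eqref{eq:CM} and \eqref{eq:wls}, the vector $\vt^{(j)}=\E[U_{g_j}H_{2,W}]$ minimizes $\int(g_j+D^\top\vt)^2W\dd t$. Up to a constant, this criterion equals
\[
\sum_{i\le m}W_i(y_i-r_i^\top h)^2+\sum_{i\le l}W_{m+i}\,\chi_i^2,\qquad W_i=\int b_i^2W\dd t,\quad y_i=\frac1{W_i}\int b_i\,g_j\,W\dd t .
\]
For the two rows located near $2j$ we have $b_ig_j=b_i\ge b_i^2$, so that $y_i\ge1$. For all other rows $y_i=0$. Hence $\vt^{(j)}$ has the coordinates $\chi=0$ and $h=h^{(j)}$ from (b). By the Cauchy-Schwarz inequality,
\[
\frac14\le|\vt^{(1)}|^2+|\vt^{(2)}|^2\le\big(\E U_{g_1}^2+\E U_{g_2}^2\big)\,\mathcal R(2,W).
\]
This lower bound on $\mathcal R(2,W)$ depends neither on $W$ nor on $\tau$. Both claims follow by taking $\tau$ small.
\end{prf}

\section{Notes and comments}

The models in Theorem \ref{thm:main} are built for the purpose. They show that no general argument for $q=2$ exists, even up to a factor that depends on $d$. They do not show that another exponent is preferable in a given standard model. Theorem \ref{thm:avg} says that any such advantage can also be had by averaging several $L^2$-estimators. In the Stein case these are linear least squares solutions for every exponential family in its natural parametrization.

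Several questions remain. We do not know the least $d$ for which Theorem \ref{thm:main} holds, nor whether $d$ can be kept bounded for $q=4,6,\dots$ The theorem concerns the error in the whole parameter vector, and we have not determined whether the gain can be unbounded when the weight is tailored to a single coordinate. Finally, the optimal weight in Theorem \ref{thm:one} may depend on $\vt_0$. In the Stein case, the quadratic form behind \eqref{eq:sigma} involves only $\E[\xi_t(X)\xi_u(X)]$ and $D(t)$, whose empirical versions do not contain the normalization constant. We have not studied the finite-sample behavior of the resulting data-driven weight.

\appendix

\section{Additional material for Section \ref{sec:many}}\label{app}

The design in Lemma \ref{lem:finite} consists of two blocks. The first rounds the noise to one of finitely many directions. The second has a vanishing $L^q$-fit in each of these directions, whereas no least squares fit is small on the whole plane.

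\begin{lemma}\label{lem:A}
Let $q\neq2$ and $\delta>0$. Let $F:\R^2\to\R$ be continuous with $F(cz)=cF(z)$ for all $c\in\R$. There are a block with two inputs and a linear form $\Lambda$ such that $|\Lambda(z,h)-F(z)|\le\delta|z|$ for all $z$ and all fits $h$ at $z$. If $q$ is not an even integer, one parameter suffices.
\end{lemma}

\begin{prf}
By homogeneity, let $|z|=1$, and let $\mathrm dx$ have total mass one. By Fej\'er's theorem we may assume that $F$ is a trigonometric polynomial with odd frequencies on the circle. Put $k_a(y)=|y|^a\sign(y)$. If $a\ge0$ is not an odd integer, \eqref{eq:fourier} provides a trigonometric polynomial $u$ with
\begin{equation}\label{eq:ridge}
F(z)=\int k_a(x^\top z)\,u(x)\dd x,\qquad|z|=1 .
\end{equation}

Let $q$ not be an even integer, and use \eqref{eq:ridge} with $a=q-1$, so that $k_a=\psi$. For small $\rho>0$, consider the convex function $h\mapsto\int|x^\top z-h|^q(1+\rho u(x))\dd x$ on $\R$. Under $\mathrm dx$, the variable $x^\top z$ has the arcsine density $f$, which is even and smooth near zero. Hence $\int\psi(x^\top z-h)\dd x=-\mu h+o(h)$, where $\mu=2f(0)$ for $q=1$ and $\mu=(q-1)\int|y|^{q-2}f(y)\dd y$ for $q>1$. At $h=\rho b/\mu$, the derivative of our function thus equals $q\rho\,(b-F(z)+o(1))$ as $\rho\to0$, uniformly in $z$ and in bounded $b$. For small $\rho$, all minimizers therefore satisfy $|\mu h/\rho-F(z)|\le\delta/2$. Riemann sums of the criterion converge uniformly in $z$ and $h\in[-1,1]$, and their minimizers lie in $[-1,1]$. By compactness, a sufficiently fine Riemann sum is the required block, with $\Lambda(z,h)=\mu h/\rho$.

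Now let $q\ge4$ be even, and use \eqref{eq:ridge} with $a=1/(q-1)$, so that $k_a=\psi^{-1}$. Let $x_1,\dots,x_m$ be equally spaced unit vectors, $m\ge3$, and put $\lambda_i=1$. Let $e_i^\top$ be the rows of a matrix whose columns form a basis of $\{\alpha\in\R^m\,|\,\sum_i\alpha_ix_i=0\}$. The residuals $\alpha_i=x_i^\top z-e_i^\top h$ are linear in $(z,h)$ and satisfy $m^{-1}\sum_i\alpha_ix_i=z/2$. At the fit we have $\sum_i\psi(\alpha_i)e_i=0$, which means that $\alpha_i=k_a(x_i^\top y)$ for some $y\in\R^2$. The map $y\mapsto m^{-1}\sum_ik_a(x_i^\top y)x_i$ is homogeneous of degree $a$, and on the unit circle it converges uniformly to a positive multiple of the identity as $m\to\infty$. Hence $y\to cz$ uniformly in $z$, for some constant $c>0$. It follows that $\Lambda(z,h)=c^{-a}m^{-1}\sum_iu(x_i)\alpha_i$ converges uniformly to $F(z)$.
\end{prf}

\begin{lemma}\label{lem:B}
Let $q\neq2$, and let $\omega_1,\dots,\omega_N\in\R^2$ be pairwise non-parallel unit vectors, where $N=2$ if $q$ is an even integer. There is a block with two inputs and two parameters such that $0$ is the only fit at each $\omega_j$, and $\inf_W\|T_W\|_{\mathrm{op}}>0$.
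\end{lemma}

\begin{prf}
We first show that the vectors $\big(\psi(x^\top\omega_j)\,x^\perp\big)_{j\le N}$, $|x|=1$, span $\R^{2N}$. Otherwise, there are linear forms $\ell_j$, not all zero, with $\sum_j\ell_j(x)\psi(x^\top\omega_j)=0$ on $\R^2$. Let $q$ not be an even integer, and let $\ell_j\neq0$. Near $x=\omega_j^\perp$, all terms but the $j$-th are infinitely differentiable. The $j$-th is not, since either $\ell_j(\omega_j^\perp)\neq0$ or the term is a non-zero multiple of $|x^\top\omega_j|^q$. This is a contradiction. If $q\ge4$ is even and $N=2$, put $y_j=x^\top\omega_j$. The identity is then a non-trivial relation between the distinct monomials $y_1^q$, $y_1^{q-1}y_2$, $y_1y_2^{q-1}$ and $y_2^q$, which is also impossible.

Thus there are a finite set $S$ of unit vectors, containing all $\omega_j^\perp$, and numbers $u(x)$ such that
\[
\sum_{x\in S}\psi(x^\top\omega_j)\big(x+u(x)x^\perp\big)=0,\qquad j=1,\dots,N .
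\]
Choose $0<\delta<1$ with $\delta|u|<1$, and take the rows $\big(x,\ \delta x\pm x^\perp,\ 1\pm\delta u(x)\big)$, $x\in S$. Since
\[
\sum_\pm\big(1\pm\delta u(x)\big)\big(\delta x\pm x^\perp\big)=2\delta\big(x+u(x)x^\perp\big),
\]
we have $\sum_i\lambda_i\psi(x_i^\top\omega_j)e_i=0$. By convexity, $\Phi(\omega_j,h)-\Phi(\omega_j,0)$ is at least the sum of $\lambda_i|e_i^\top h|^q$ over the two rows with $x_i=\omega_j^\perp$. This sum is positive for $h\neq0$. Finally, \eqref{eq:trace} applies with $\gamma=\delta/2$.
\end{prf}

\begin{prf}[Proof of Lemma \ref{lem:finite}]
Choose $N\ge2$ with $\pi^2\E|Z|^2/(4N^2)<\delta$, and let $\omega_j=(\cos(\pi j/N),\sin(\pi j/N))$, $j=1,\dots,N$. We write $\|\cdot\|_F$ for the Frobenius norm and $\sigma_2$ for the second singular value.

\emph{The second block.} We claim that there are unit vectors $f_1,\dots,f_N$ in some $\R^n$, a matrix $\Omega\in\R^{2\times n}$ with $\Omega f_j=\omega_j$, a constant $c>0$, and a block with $n$ inputs, such that $0$ is the only fit at each $f_j$ and
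\begin{equation}\label{eq:guard}
\|T_WA\|_F\ge c\qquad\text{for all $W$ and all $A\in\R^{n\times2}$ with }\sigma_2(\Omega A)\ge1/2 .
\end{equation}
If $q$ is not an even integer, take $n=2$, $f_j=\omega_j$, the identity matrix $\Omega$, and the block of Lemma \ref{lem:B}. Then \eqref{eq:guard} follows from $\|T_WA\|_F\ge\|T_W\|_{\mathrm{op}}\,\sigma_2(A)$.

If $q$ is even, take $n=N$ and the standard basis $f_1,\dots,f_N$. For each pair of input coordinates, use a separate copy of the block that Lemma \ref{lem:B} gives for the standard basis of $\R^2$. Then $0$ is the only fit at each $f_j$. Given $A$ as in \eqref{eq:guard}, let $A_j$ be its longest row, and let $y$ be a unit vector with $A_jy=0$. As $\sum_i|A_iy|\ge|\Omega Ay|\ge1/2$, some row satisfies $|A_iy|\ge1/(2N)$. The matrix with rows $A_i$ and $A_j$ has absolute determinant $|A_j|\,|A_iy|$ and operator norm at most $\sqrt2|A_j|$. Its second singular value is therefore at least $1/(2\sqrt2N)$, and the copy belonging to $\{i,j\}$ gives \eqref{eq:guard}.

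Denote the criterion of this block by $\Phi_2$ and its parameter by $\nu$.

\emph{The first block.} For $z\in\R^2$ and $y\in\R^n$ put
\[
Q(z,y)=|z-\Omega y|^2+c^{-2}\max\big\{|\nu|^2\ \big|\ \nu\text{ minimizes }\Phi_2(y,\cdot)\big\}.
\]
This function is upper semi-continuous and bounded by $C(|z|^2+|y|^2)$. Let $F_0(z)=(z^\top\omega_j)f_j$, where $\R\omega_j$ is the line closest to $z$. Then
\[
\E\,Q(Z,F_0(Z))=\E|Z-\Omega F_0(Z)|^2\le\frac{\pi^2\,\E|Z|^2}{4N^2}<\delta .
\]
Multiplying $F_0$ by angular cut-off functions near its discontinuities, we approximate it almost everywhere by continuous homogeneous maps that are bounded by $|z|$. Apply Lemma \ref{lem:A} to each of their $n$ coordinates. By the reverse Fatou lemma, there are a block with criterion $\Phi_1$ and parameter $\beta$, and a linear map $\Lambda$ with values in $\R^n$, such that
\begin{equation}\label{eq:first}
\E\max\big\{Q(Z,\Lambda(Z,\beta))\ \big|\ \beta\text{ minimizes }\Phi_1(Z,\cdot)\big\}<\delta .
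\end{equation}

\emph{The design.} Let $h=(\zeta,\zeta',\beta,\nu)$ with $\zeta,\zeta'\in\R^2$. For $0<\rho\le1$, define $r_i$ and $\lambda_i$ through the criterion
\[
\sum_{j=1}^2\big(|z_j-\zeta_j|^q+|z_j-\zeta_j'|^q\big)+\rho\,\Phi_1(\zeta,\beta)+\rho^2\,\Phi_2\big(\Lambda(\zeta,\beta),\nu\big).
\]
It has the required form, because $z$ appears in four rows only. The $r_i$ span the parameter space, since for $z=0$ the criterion vanishes only at $h=0$. Put
\[
Bh=\big(\zeta'-\Omega\Lambda(\zeta,\beta),\ c^{-1}\nu\big).
\]
If $q$ is not an even integer, then $\beta,\nu\in\R^2$, so that $k=8$ and $l=4$.

At a minimizer we have $\zeta'=z$, and $\nu$ minimizes $\Phi_2(\Lambda(\zeta,\beta),\cdot)$. Comparison with $(z,z,0,0)$ gives $|\zeta-z|^q\le C\rho|z|^q$. Comparison with $(\zeta,z,\beta^*,0)$, where $\beta^*$ minimizes $\Phi_1(\zeta,\cdot)$, gives $\Phi_1(\zeta,\beta)\le\min\Phi_1(\zeta,\cdot)+C\rho|z|^q$. Thus $|h|\le C|z|$, uniformly in $\rho$. At every accumulation point for $\rho\to0$ we have $\zeta=z$, the vector $\beta$ minimizes $\Phi_1(z,\cdot)$, and $|Bh|^2\le Q(z,\Lambda(z,\beta))$. By \eqref{eq:first} and the reverse Fatou lemma, (a) holds for small $\rho$.

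For (b), let $A$ be the matrix whose columns are the values of $\Lambda(\zeta,\beta)$ at $h^{(1)}$ and $h^{(2)}$. Each coordinate of $\zeta'$ occurs in a single row, so the two values of $\zeta'$ are the columns of $\Delta=\mathrm{diag}(a_2,a_4)$. The parameter $\nu$ occurs only in the rows of the second block, so its two values are the columns of $T_WA$. Hence
\[
|Bh^{(1)}|^2+|Bh^{(2)}|^2=\|\Delta-\Omega A\|_F^2+c^{-2}\|T_WA\|_F^2 .
\]
If the first term is less than $1/4$, then $\sigma_2(\Omega A)\ge1/2$, and the second term is at least $1$ by \eqref{eq:guard}.
\end{prf}

\end{document}
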